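# Exact Limits of Computation for a Class of Free Terminal Time Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems that end when the state first meets a stopping surface. The data are polynomials with rational coefficients, and the initial state depends polynomially on a parameter in $[0,1]$. We assume linear growth, uniformly bounded terminal times, and that every trajectory crosses the surface. Under these assumptions control parameterization is known to converge. We prove that the value functions of such problems are exactly the bounded upper semicomputable functions. For bilinear dynamics they are exactly the computable functions. One quadratic control term is enough to pass from the smaller class to the larger, and all our examples have optimal controls. In particular, the optimal cost of a single problem can be an uncomputable number, and then the approximation error has no computable bound tending to zero. We also construct one system for which control parameterization is exact after finitely many refinements, yet no algorithm finds a sufficient number of refinements from the initial state.

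**Key words:** *free terminal time, control parameterization, stopping criterion, computable analysis, Diophantine equations*

**Mathematics Subject Classification:** *49M25, 03D78, 93B03*

## 1 Introduction

This paper concerns control systems that run until their state reaches a prescribed surface. The cost is evaluated at the point of arrival, so the control determines both the trajectory and the time horizon. We ask how much can be computed about the optimal cost.

Problems of this kind were studied by Teo, Jepps, Moore and Hayes [17] in connection with a gliding projectile. Lin, Loxton, Teo and Wu [10] approximate the control by a step function with $p$ pieces and optimize both its values and its switching times. Their Theorem 5.4 shows that the approximate costs converge to the optimal cost as $p\to\infty$. Its main hypotheses are that an optimal control exists and that every trajectory crosses the surface. The method was extended in [11].

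The theorem in [10] gives neither an error bound nor a rule for deciding when $p$ is large enough. Convergence rates for other approximations of optimal controls are known under controllability and regularity hypotheses [5]. Moreover, if the terminal time is fixed, then a finite search gives the optimal cost to any accuracy (Remark 3.3). One might therefore expect that some better analysis, or some other method, would give certified answers under the hypotheses of [10].

The negative results known to us do not settle this. Stability of polynomial vector fields is undecidable [9, 14], but stability concerns an infinite horizon. Undecidability also occurs in digitized quantum control [2]. On bounded horizons, uncomputability has been obtained from discontinuous dynamics [1, 4] and from solutions that leave every compact subset of the domain [8]. Polynomial differential equations can produce every computable function on a compact interval, but as a limit over infinite time [3]. In the setting of [10], the dynamics are smooth, the controls, trajectories and terminal times are bounded, and the cost depends continuously on the control.

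In this paper, we determine exactly which value functions occur under the hypotheses of [10] when the data are polynomials with rational coefficients. They are the bounded functions that can be computed from above. Control parameterization supplies just such approximations from above, so in general no method can do more. If the velocity sets are convex, then the value function is computable, and every computable function occurs, already for bilinear systems.

Our construction borrows several ideas. It uses the Diophantine representation of computably enumerable sets [12], Richardson's method of detecting integers with sines along a dense curve [13], and Carleman linearization [6]. It also compresses infinitely many steps into finite time, as in [1], and uses the classical sawtooth example of the calculus of variations [19]. The new step is to make the stopping criterion an exact penalty that enforces this computation, while every admissible trajectory still crosses the surface.

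## 2 Problem Statement

Consider the control system

$$\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf x(0)=\mathbf x^0(\alpha), \tag{2.1}$$

where $\mathbf x(t)\in\mathbb R^n$ and $\alpha\in[0,1]$ is a parameter. Let $\Upsilon$ be a box with rational vertices, and let $\mathcal U$ be the set of measurable functions $\mathbf u:[0,\infty)\to\Upsilon$. We write $\mathbf x(\cdot|\mathbf u,\alpha)$ for the solution of (2.1) and put

$$T(\mathbf u,\alpha):=\inf\{t>0:\ \Phi(\mathbf x(t|\mathbf u,\alpha))=0\}.$$

Throughout, $\mathbf f$, $\mathbf x^0$, the stopping function $\Phi$ and the cost function $\Psi$ are polynomials with rational coefficients, and $\Phi(\mathbf x^0(\alpha))>0$ for all $\alpha$. The next three conditions are Assumptions 2.2, 2.3 and 5.2 of [10], imposed for all $\alpha$.

**Assumption 2.1.** There is a $K>0$ with $\|\mathbf f(\mathbf x,\mathbf u)\|\le K(1+\|\mathbf x\|)$ on $\mathbb R^n\times\Upsilon$.

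**Assumption 2.2.** There is an integer $S$ with $T(\mathbf u,\alpha)\le S$ for all $\mathbf u$ and $\alpha$.

**Assumption 2.3.** For all $\mathbf u$ and $\alpha$, the function $\Phi(\mathbf x(\cdot|\mathbf u,\alpha))$ is negative on some open interval with left endpoint $T(\mathbf u,\alpha)$.

Data satisfying these conditions form a *rational family*. If $\mathbf x^0$ is constant, then we speak of a *rational problem*.

**Problem P($\alpha$).** Minimize $J(\mathbf u,\alpha):=\Psi(\mathbf x(T(\mathbf u,\alpha)|\mathbf u,\alpha))$ over $\mathcal U$.

A *step control* is a piecewise constant control with finitely many pieces. It is *rational* if its values and switching times are rational. It *exits transversally* if both one-sided derivatives of $\Phi(\mathbf x(t))$ at the terminal time are negative.

**Problem P($\alpha,p$).** Minimize $J(\cdot,\alpha)$ over the step controls with at most $p$ pieces.

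This is the approximate problem of [10]. We denote the infima in the two problems by $V(\alpha)$ and $V_p(\alpha)$, and call $V$ the *value function*.

We need some standard notions from computable analysis [18]. A set is *computably enumerable* if an algorithm lists its elements. A subset of $[0,1]\times\mathbb R$ is *effectively open* if it is the trace of a computably enumerable union of open rational rectangles. A function $W:[0,1]\to\mathbb R$ is *upper semicomputable* if $\{(\alpha,c):W(\alpha)<c\}$ is effectively open. It is *lower semicomputable* if $-W$ is upper semicomputable, and *computable* if it has both properties. Thus a real number is upper semicomputable when it is the limit of a computable nonincreasing sequence of rationals. It is computable when an algorithm approximates it to any requested accuracy.

We use three standard facts. For a rational step control, the solution of (2.1) is a computable function of $(t,\alpha)$, uniformly in the control. Maxima and minima over compact intervals preserve computability. The set on which a computable function is positive is effectively open.

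## 3 Computing the Optimal Cost

We begin with the positive results.

**Theorem 3.1.** *The value function of a rational family is bounded and upper semicomputable. Moreover, $V_p(\alpha)$ decreases to $V(\alpha)$ for each $\alpha$.*

*Proof.* Boundedness follows from Assumptions 2.1 and 2.2. We claim that $V(\alpha)<c$ if and only if there are a rational step control and rationals $0<t_1<t_2$ such that the trajectory satisfies

$$\min_{[0,t_1]}\Phi(\mathbf x(t))>0,\qquad \Phi(\mathbf x(t_2))<0,\qquad \max_{[t_1,t_2]}\Psi(\mathbf x(t))<c. \tag{3.1}$$

These inequalities place the terminal time in $(t_1,t_2)$, so they imply that the control has cost less than $c$. Conversely, suppose that $J(\mathbf u,\alpha)<c$. By Assumption 2.3, (3.1) holds for $\mathbf u$ with suitable rationals $t_1,t_2$ near $T(\mathbf u,\alpha)$. It persists under small $L^1$ perturbations of $\mathbf u$, and rational step controls are dense in $L^1$. This proves the claim, and with it the convergence of $V_p$.

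For each choice of the rational data, (3.1) defines an effectively open set of pairs $(\alpha,c)$, uniformly in that choice. Their union is therefore effectively open. □

The same argument shows that $T$ and $J$ depend continuously on the control in $L^1$, as in Lemma 5.3 of [10].

**Theorem 3.2.** *If, in addition, $\mathbf f(\mathbf x,\Upsilon)$ is convex for every $\mathbf x$, then $V$ is computable.*

*Proof.* For each integer $k\geq1$, choose a rational $1/k$-net of $\Upsilon$, with $G$ points say. Given $\mathbf u\in\mathcal U$, round its values to this net. On each interval $[j/k,(j+1)/k]\subset[0,S]$, rearrange the rounded values into a fixed order, preserving their durations. Then round the switching times to multiples of $1/(Gk^2)$.

The resulting control $\bar{\mathbf u}$ lies in a finite set $\mathcal U_k$ of rational step controls on $[0,S]$, which can be computed from $k$. For frozen $\mathbf x$ in a bounded set, the integrals of $\mathbf f(\mathbf x,\mathbf u)$ and $\mathbf f(\mathbf x,\bar{\mathbf u})$ over each of these intervals differ by $O(k^{-2})$. By Gronwall's inequality, the two trajectories differ by $O(1/k)$ on $[0,S]$. Hence there is an integer $L$, independent of $k$, $\mathbf u$ and $\alpha$, such that the values of $\Phi$, and those of $\Psi$, along the two trajectories differ by at most $L/k$.

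Write $\bar{\mathbf x}=\mathbf x(\cdot|\bar{\mathbf u},\alpha)$ and define the computable functions

$$\mu_k(\alpha,c):=\min_{\bar{\mathbf u}\in\mathcal U_k}\ \min_{t\in[0,S]}\ \max\Big\{\Psi(\bar{\mathbf x}(t))-c,\ |\Phi(\bar{\mathbf x}(t))|,\ -\min_{[0,t]}\Phi(\bar{\mathbf x})\Big\}-\frac Lk .$$

It suffices to show that $V(\alpha)>c$ if and only if $\mu_k(\alpha,c)>0$ for some $k$.

Suppose that $\mu_k>0$. Given $\mathbf u$, take the associated $\bar{\mathbf u}$ and $t=T(\mathbf u,\alpha)$. The last two entries in the maximum are at most $L/k$. The first is therefore at least $\mu_k+L/k$, and so $J(\mathbf u,\alpha)\ge c+\mu_k$.

Suppose instead that $\mu_k\le0$ for all $k$, and choose a minimizing control and time for each $k$. By convexity and Filippov's compactness theorem [7], a subsequence of the trajectories converges uniformly on $[0,S]$ to the trajectory $\mathbf x$ of some $\mathbf u\in\mathcal U$. We may assume that the times converge to some $\bar t$. Then $\Psi(\mathbf x(\bar t))\le c$, $\Phi(\mathbf x(\bar t))=0$, and $\Phi(\mathbf x)\ge0$ on $[0,\bar t]$. Assumption 2.3 forces $\bar t=T(\mathbf u,\alpha)$. Hence $V(\alpha)\le c$. □

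**Remark 3.3.** The construction of $\mathcal U_k$ does not use convexity. For a fixed terminal time $S$, the best control in $\mathcal U_k$ is within $L/k$ of optimal. The uncomputability obtained below is thus caused by the stopping criterion.

**Remark 3.4.** Suppose that $\mathbf f(\mathbf x,\mathbf u)=A(\mathbf u)\mathbf x+\mathbf b(\mathbf u)$ with $A(\mathbf u)$ strictly lower triangular, as in all our examples. On each piece of a step control, the state is then a polynomial in the time, the control values and the switching times. For rational $\alpha$, Tarski's decision procedure [16] shows that $V_p(\alpha)$ is an algebraic number that can be computed exactly from $\alpha$ and $p$.

## 4 A Search Curve

We now prepare the converses of Theorems 3.1 and 3.2. Fix a function $\omega:[0,1]\to[\frac12,1]$. We treat two cases in parallel:

- Case (i): $\omega$ is computable.
- Case (ii): $\omega$ is lower semicomputable.

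Let $\mathcal S$ be the set of $(m,l,m',l')\in\mathbb Z^4$ with $m,m'\ge1$ such that every $\alpha\in[0,1]$ with $|m'\alpha-l'|\le2$ satisfies

$$\frac{l+1}{m}<\omega(\alpha)\qquad\text{and, in Case (i) only,}\qquad \omega(\alpha)<\frac{l+3}{m}. \tag{4.1}$$

Each of these requirements says that a compact rational segment lies in an effectively open set. This can be confirmed by searching for a finite subcover, so $\mathcal S$ is computably enumerable.

By the Davis–Putnam–Robinson–Matiyasevich theorem [12], every computably enumerable set of integer tuples is the projection of the set of integer zeros of an integer polynomial. Choose such a polynomial $D(\nu_1,\dots,\nu_k)$, so that $\mathcal S$ is the projection of its integer zeros onto the first four coordinates. Let $\hat D(\nu_0,\dots,\nu_k)$ be a homogeneous polynomial of degree $d\ge1$ with $\hat D(1,\cdot)=D$.

For $\mathbf y=(y_0,\dots,y_k)\in\mathbb R^{k+1}$, put $\Lambda(\mathbf y):=B(1+\|\mathbf y\|^2)^d$. Since $\nabla\hat D$ has degree less than $d$, we can choose the integer $B\ge50$ so that

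$$|\hat D(\mathbf y')-\hat D(\mathbf y)|\le1\quad\text{whenever}\quad \max_j|y_j'-y_j|\le5/\Lambda(\mathbf y). \tag{4.2}$$

For $\boldsymbol\zeta\in\mathbb C^{k+1}$, define

$$F(\alpha,\mathbf y,\boldsymbol\zeta):=(y_0-6)^2+\frac{(y_3\alpha-y_4)^2}{25}+\hat D(\mathbf y)^2+\Lambda(\mathbf y)^2\sum_{j=0}^k|\zeta_j-1|^2 .$$

Complex variables always stand for pairs of real variables, so $F$ is a rational polynomial.

**Lemma 4.1.** *Suppose that $\alpha\in[0,1]$, $F(\alpha,\mathbf y,\boldsymbol\zeta)\le2$, and $|\zeta_j-e^{\mathrm iy_j}|\le1/\Lambda(\mathbf y)$ for all $j$. Then there are unique integers $\nu_j$ with $|y_j-2\pi\nu_j|\le\frac1{10}$. The pair $(m,l):=(\nu_1,\nu_2)$ satisfies $1\le m\le y_1\le7m$ and (4.1).*

*Proof.* We have $|e^{\mathrm iy_j}-1|\le(1+\sqrt2)/\Lambda(\mathbf y)$. Hence $|y_j-2\pi\nu_j|\le5/\Lambda(\mathbf y)\le\frac1{10}$ for some integer $\nu_j$. Since $|y_0-6|\le\sqrt2$, we get $\nu_0=1$. By (4.2),

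$$(2\pi)^d|D(\nu_1,\dots,\nu_k)|\le|\hat D(\mathbf y)|+1\le\sqrt2+1<2\pi .$$

The integer $D(\nu_1,\dots,\nu_k)$ therefore vanishes, and $(\nu_1,\dots,\nu_4)\in\mathcal S$. In particular $m\ge1$, which gives $m\le y_1\le7m$. Finally, $|\nu_3\alpha-\nu_4|\le(5\sqrt2+\frac15)/(2\pi)<2$, so (4.1) holds at $\alpha$. □

Next, let $\mathbf Z=(\lambda,\boldsymbol\eta,\mathbf y,\boldsymbol\zeta)\in\mathbb R^q$, where $\lambda\in\mathbb R$ and $\boldsymbol\eta\in\mathbb C^{k+1}$. Define a polynomial vector field $\mathbf H$ by

$$H_\lambda:=1,\qquad H_{\eta_j}:=\mathrm i(2j+1)\lambda^{2j}\eta_j,$$

$$H_{y_j}:=\operatorname{Im}\eta_j+(2j+1)\lambda^{2j+1}\operatorname{Re}\eta_j,\qquad H_{\zeta_j}:=\mathrm i\zeta_jH_{y_j}.$$

Let $\boldsymbol\Gamma(s)$, $s\ge0$, be its integral curve starting from $\lambda=0$, $\eta_j=\zeta_j=1$, $y_j=0$. Along this curve,

$$\lambda=s,\qquad \eta_j=\exp(\mathrm is^{2j+1}),\qquad y_j=s\sin(s^{2j+1}),\qquad \zeta_j=e^{\mathrm iy_j}.$$

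We also write $F(\alpha,\mathbf Z)$ for $F(\alpha,\mathbf y,\boldsymbol\zeta)$.

**Lemma 4.2.** *Fix $\alpha\in[0,1]$. The set $\{s\ge0:F(\alpha,\boldsymbol\Gamma(s))\le1\}$ is a union of disjoint compact intervals $I_1<I_2<\cdots$, possibly degenerate, whose left endpoints $s_i$ tend to infinity. On $I_i$, the pair given by Lemma 4.1 has a constant value $(m_i,l_i)$, and $m_i\le s_i$. For every integer $m\ge1$, there is an $i$ such that $m_i=m$, $l_i/m>\omega(\alpha)-3/m$, and $F<1$ on some open subinterval of $I_i$.*

*Proof.* The function $F(\alpha,\boldsymbol\Gamma(s))$ is analytic in $s$ and is at least $36$ at multiples of $\pi$. So the components of the set are compact, and only finitely many meet any bounded interval. The integers $\nu_j$ are constant on each component by continuity, and $m_i\le y_1(s_i)\le s_i$.

We next show that the curve $\mathbf y(s)$ is dense. Fix $\mathbf y^*$ and let $\beta>\|\mathbf y^*\|$ be large. Put $\beta_{-1}:=\beta$. For $j=0,\dots,k$, choose

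$$\beta_j\in[\beta_{j-1},\ \beta_{j-1}+2\pi\beta^{-2j}]\quad\text{with}\quad y_j(\beta_j)=y_j^* .$$

This is possible because $s^{2j+1}$ increases by at least $2\pi$ on that interval. We have $\beta_k-\beta_j=O(\beta^{-2j-2})$, while $dy_j/ds=O(\beta^{2j+1})$ on $[\beta_j,\beta_k]$. Thus $\mathbf y(\beta_k)=\mathbf y^*+O(1/\beta)$.

Given $m$, choose an integer $l\in(m\omega(\alpha)-3,\,m\omega(\alpha)-1)$. Condition (4.1) then holds on a neighbourhood of $\alpha$ in $[0,1]$. Hence $(m,l,m',l')\in\mathcal S$ when $m'$ is large and $|m'\alpha-l'|\le\frac12$. Extend this quadruple to an integer zero $\boldsymbol\nu$ of $D$. At $\mathbf y^*=2\pi(1,\boldsymbol\nu)$ and $\zeta_j=e^{\mathrm iy_j^*}=1$, we have

$$F\le(2\pi-6)^2+\pi^2/25<1 .$$

Density and continuity give the last assertion. It also shows that there are infinitely many components. □

## 5 Construction of the Control Systems

The control will traverse the whole curve $\boldsymbol\Gamma$ in finite time by working on a shrinking scale $\rho$. Define

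$$\Theta(s):=\rho_0\int_s^\infty\big(1+\|\mathbf H(\boldsymbol\Gamma(s'))-\boldsymbol\Gamma(s')\|\big)e^{-s'}\,ds' .$$

The factor in parentheses grows polynomially. We can therefore fix a rational $\rho_0\in(0,\frac12]$ such that

$$\Theta(s)\le\frac1{1+s},\qquad s\ge0. \tag{5.1}$$

The *basic states* are the time $t$, the constant $\alpha$, and variables $\rho$, $\mathbf X\in\mathbb R^q$ and $w$ that obey

$$\dot\rho=-v,\qquad \dot{\mathbf X}=\mathbf U,\qquad \dot w=a,\qquad \rho(0)=\rho_0,\quad \mathbf X(0)=\rho_0\boldsymbol\Gamma(0),\quad w(0)=0 .$$

Here $v:=v_1+v_2$, and the controls are $v_1,v_2,a\in[0,1]$ and $\mathbf U\in[-1,1]^q$. In Case (ii) there is one more basic state $\xi$, with $\dot\xi=u_0\in[-1,1]$ and $\xi(0)=0$.

While $\rho>0$, put $\mathbf Z:=\mathbf X/\rho$ and name its components as in Section 4. We would like the following relations to hold:

$$\mathbf U=v\big(\mathbf H(\mathbf Z)-\mathbf Z\big), \tag{5.2}$$

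$$a\big(1-F(\alpha,\mathbf Z)\big)\ge0,\qquad a(y_2+1-y_1w)\ge0, \tag{5.3}$$

$$2-t\ge0, \tag{5.4}$$

together with

$$v_1\big(F(\alpha,\mathbf Z)-1\big)+v_2\big(28-y_1(2-t)\big)\ge0\quad\text{in Case (i)}, \tag{5.5}$$

$$\rho^2-\xi^2\ge0\quad\text{in Case (ii)}. \tag{5.6}$$

Relation (5.2) makes $\mathbf Z$ follow $\boldsymbol\Gamma$. Relation (5.3) lets $w$ grow only when $\mathbf Z$ certifies that $w<\omega(\alpha)$. Relations (5.4)–(5.6) will ensure that all trajectories cross the stopping surface.

Multiply (5.2), (5.3) and (5.5) by a power $\rho^\kappa$ large enough to clear denominators. In each case we then have one vector equation and four inequalities $G_1,\dots,G_4\ge0$. All of them are polynomial in the basic states and affine in the controls. Let $M$ be an integer that bounds every $|G_j|$ for $t\le3$, for all controls and all $\alpha$. Introduce controls $b_1,\dots,b_4\in[0,1]$ and the *residual*

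$$\mathbf R:=\big(\mathbf R^0,\ G_1-Mb_1,\dots,G_4-Mb_4\big),\qquad \mathbf R^0:=\rho^\kappa\big(\mathbf U-v(\mathbf H(\mathbf Z)-\mathbf Z)\big).$$

Add states $\mathbf h$ and $z$, both initially zero, with

$$\dot{\mathbf h}=\mathbf R,\qquad \dot z=\begin{cases}\|\mathbf h\|^2&\text{in Case (i)},\\ \|\mathbf h\|^2+1-u_0^2&\text{in Case (ii)}.\end{cases}$$

The stopping function is

$$\Phi:=(3-t)\rho^N-z, \tag{5.7}$$

where $N\ge3$ is an odd integer that will be fixed in Lemma 5.3. The residual does not depend on $N$.

Both $z$ and $-\rho$ are nondecreasing. If $z(\tau)=0$, then $\mathbf R=\mathbf 0$ almost everywhere on $[0,\tau]$, and we call the control *exact* on $[0,\tau]$. An exact control satisfies the desired relations almost everywhere, with (5.2), (5.3) and (5.5) understood for $\rho>0$. In Case (ii) it also satisfies $u_0^2=1$. For every control, as long as $\rho>0$,

$$\dot{\mathbf Z}=\frac v\rho\,\mathbf H(\mathbf Z)+\rho^{-\kappa-1}\mathbf R^0 . \tag{5.8}$$

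So for an exact control, $\mathbf Z(t)=\boldsymbol\Gamma(s(t))$ with $s(t):=\log(\rho_0/\rho(t))$.

**Lemma 5.1.** *By adding redundant states, the system can be written as*

$$\dot{\mathbf x}=\Big(A+\sum_ju_jA_j\Big)\mathbf x\qquad\text{in Case (i)}, \tag{5.9}$$

$$\dot{\mathbf x}=\Big(A+\sum_ju_jA_j\Big)\mathbf x-u_0^2\,\mathbf e^n\qquad\text{in Case (ii)}. \tag{5.10}$$

*Here the $u_j$ are the scalar controls, the matrices are rational and strictly lower triangular, and $\mathbf e^n$ is the last unit vector. The initial state is a rational polynomial in $\alpha$. The function $\Phi$ and all polynomials in $w$ of degree at most four are linear in $\mathbf x$.*

*Proof.* Let $\Delta$ be the degree of $\mathbf R$ in the basic states. Give each basic state weight $1$ and each component of $\mathbf h$ weight $\Delta+1$. List the monomials in these variables of weight at most $\max\{2\Delta+2,N+1\}$, including $1$, in order of increasing weight. Let $\mathbf x$ be this list followed by $z$. The derivative of each monomial is a combination of monomials of smaller weight, with coefficients affine in the controls. The equation for $z$ is linear in the listed monomials, apart from the term $-u_0^2$. □

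In particular, Assumption 2.1 holds. From now on we write $T$ for $T(\mathbf u,\alpha)$ and $\Phi(t)$ for the value of (5.7) along the trajectory.

**Lemma 5.2.** *For every control and every $\alpha$, we have $T<3$, and $\rho>0$ on $[0,T)$. Assumption 2.3 holds, and every step control exits transversally.*

*Proof.* The residual of (5.4) is negative for $t>2$, so the corresponding component of $\mathbf h$ is strictly decreasing there. Consequently,

$$z(t)>0,\qquad t>2. \tag{5.11}$$

Thus $\Phi(0)>0>\Phi(3)$, and $T<3$. On $[0,T)$ we have $(3-t)\rho^N>z\ge0$, so $\rho>0$. Also, almost everywhere on $[0,3]$,

$$\dot\Phi=-\rho^N-N(3-t)\rho^{N-1}v-\dot z\le-\rho^N .$$

If $\rho(T)>0$, then $\dot\Phi$ is bounded above by a negative constant near $T$, and the trajectory crosses the surface.

Now suppose that $\rho(T)=0$. Then $z(T)=0$, so the control is exact on $[0,T]$, and $s(t)\to\infty$ as $t\uparrow T$. This cannot happen for a step control. Indeed, on its last piece before $T$, the controls $U_1$ and $v>0$ would be constant, whereas the first component of (5.2) reads $U_1=v(1-s(t))$. This proves the last assertion.

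It remains to prove crossing when $\rho(T)=0$. Let $t\in(T,3)$. Since $N$ is odd and $\rho(t)\le0$, we have $\Phi(t)<0$ unless

$$\rho(t)=z(t)=0. \tag{5.12}$$

In Case (ii), (5.12) implies that $\rho=0$ on $[T,t]$ and that the control is exact there. Then (5.6) gives $\xi=0$ on $[T,t]$, which contradicts $\dot\xi^2=u_0^2=1$.

In Case (i), fix $m\ge1$ and take the open subinterval provided by Lemma 4.2. While $s$ passes through it, $v>0$ on a set of times of positive measure. At almost every such time $t'<T$, both $F<1$ and (5.5) hold. Hence $y_1(2-t')\le28$. Since $y_1\ge m$, we obtain $2-T\le28/m$. As $m$ is arbitrary, $T\ge2$, and (5.11) excludes (5.12). □

The next lemma shows that violating the desired relations never raises $w$ above $\omega(\alpha)$ before the system stops.

**Lemma 5.3.** *If $N$ is sufficiently large, then $w(T)\le\omega(\alpha)$ for every control and every $\alpha$.*

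*Proof.* Fix $\tau<T$ and put $\varepsilon:=\rho(\tau)\in(0,\frac12]$. Then $\rho\ge\varepsilon$ on $[0,\tau]$. Below, $C$ denotes positive constants independent of $N$, $\mathbf u$, $\alpha$ and $\tau$. Since $\varepsilon\le\frac12$, constant factors can be absorbed into $\varepsilon^{-C}$.

Call a function on $[0,\tau]$ *moderate* if its supremum norm and its Lipschitz constant are at most $\varepsilon^{-C}$. The basic states and their derivatives are uniformly bounded on $[0,3]$. Hence $1/\rho$, $w$, the components of $\mathbf Z$ and the functions $e^{-\mathrm iy_j}$ are moderate. So are fixed polynomials in these quantities and $\alpha$, and the negative parts of real moderate functions.

The function $\mathbf h$ vanishes at $0$ and has a Lipschitz constant $L_0$ on $[0,3]$ that is independent of $N$, $\mathbf u$ and $\alpha$. If $\|\mathbf h(t)\|=\mu$ for some $t\le\tau$, then $t\ge\mu/L_0$ and

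$$\frac{\mu^3}{3L_0}\le\int_0^\tau\|\mathbf h\|^2\,dt'\le z(\tau)<3\varepsilon^N .$$

Thus $\|\mathbf h\|\le\varepsilon^{N/3-C}$ on $[0,\tau]$. Integration by parts now gives, for each moderate $g$ and each component $R$ of $\mathbf R$,

$$\Big|\int_0^tgR\,dt'\Big|\le\varepsilon^{N/3-C},\qquad t\le\tau. \tag{5.13}$$

We apply (5.13) twice. First, (5.8) and the identity $H_{\zeta_j}=\mathrm i\zeta_jH_{y_j}$ yield

$$\frac d{dt}\big(\zeta_je^{-\mathrm iy_j}\big)=e^{-\mathrm iy_j}\rho^{-\kappa-1}\big(R^0_{\zeta_j}-\mathrm i\zeta_jR^0_{y_j}\big).$$

Since $\zeta_je^{-\mathrm iy_j}=1$ initially, it follows that

$$|\zeta_j-e^{\mathrm iy_j}|\le\varepsilon^{N/3-C}\quad\text{on }[0,\tau]. \tag{5.14}$$

Second, let $E$ be either $1-F(\alpha,\mathbf Z)$ or $y_2+1-y_1w$. The corresponding residual is $R=\rho^\kappa aE-Mb_j$. For $g:=\max\{-E,0\}$, we have $gR\le-\rho^\kappa ag^2$. Hence

$$\int_0^\tau ag^2\,dt\le\varepsilon^{N/3-C}. \tag{5.15}$$

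Fix one constant $C\geq 1$ that is valid in (5.14) and (5.15), and for which $\Lambda(\mathbf y)\le\varepsilon^{-C}$ and $|y_1|\le\varepsilon^{-C}$ on $[0,\tau]$. Take $N>6C+6$.

Call a time in $[0,\tau]$ *good* if both choices of $E$ are at least $-1$. The good times form a closed set. By (5.15), the integral of $a$ over the remaining times is at most $2\varepsilon^{N/3-C}$.

At a good time, $F\le2$, and (5.14) shows that Lemma 4.1 applies. Let $(m,l)$ be the resulting pair. Since $y_1w\le y_2+2$ and $0\le w\le3$, we have $2\pi mw\le2\pi l+2.4$. By (4.1) and $m\le y_1\le\varepsilon^{-C}$,

$$w\le\frac{l+1/2}{m}<\omega(\alpha)-\frac1{2m}\le\omega(\alpha)-\frac{\varepsilon^C}2 .$$

The last bound also holds at $t=0$, where $w=0$. Starting from the last good time, or from $0$ if there is none, we conclude that

$$w(\tau)\le\omega(\alpha)-\frac{\varepsilon^C}2+2\varepsilon^{N/3-C}<\omega(\alpha).$$

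Letting $\tau\uparrow T$ completes the proof. □

**Lemma 5.4.** *For every $\alpha$, some control satisfies $w(T)=\omega(\alpha)$.*

*Proof.* We construct an exact control, using the notation of Lemma 4.2. It alternates between running along $\boldsymbol\Gamma$ and pausing.

While *running*, take

$$a=0,\qquad v=\big(1+\|\mathbf H(\mathbf Z)-\mathbf Z\|\big)^{-1},\qquad \mathbf U=v(\mathbf H(\mathbf Z)-\mathbf Z).$$

Put $(v_1,v_2)=(0,v)$ when $s\in\bigcup_iI_i$, and $(v_1,v_2)=(v,0)$ otherwise. These controls lie in their boxes. Moreover, $ds/dt=v/\rho$, so $t+\Theta(s)$ remains constant.

On reaching $s=s_i$, *pause* by setting $v=0$ and $\mathbf U=\mathbf 0$. If $w<l_i/m_i$, then use $a=1$ until $w=l_i/m_i$. In Case (i), if $2-t>4/m_i$ at this point, then wait with $a=0$ until $2-t=4/m_i$. Then resume running.

By (4.1), $w<\omega(\alpha)$ at every stage. We claim that

$$2-t\ge\omega(\alpha)-w+\Theta(s) \tag{5.16}$$

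throughout. It holds initially by (5.1), and it is preserved by running and by raising $w$. During a wait in Case (i), we have $\omega(\alpha)-w<3/m_i$ by (4.1), and $\Theta(s_i)\le1/m_i$ by (5.1). So waiting preserves it too.

The stages therefore fill an interval $[0,T^*)$ with $T^*\le2$. As $t\uparrow T^*$, we have $s\to\infty$ and $\rho\to0$. By the last assertion of Lemma 4.2, $w\to\omega(\alpha)$.

Relations (5.2) and (5.4) hold by construction. When $a=1$, we have $F\le1$ and $0\le w\le l_i/m_i<1$. Hence $y_1w\le2\pi l_i+\frac1{10}\le y_2+1$, which proves (5.3).

In Case (i), relation (5.5) is immediate during pauses and when $s\notin\bigcup_iI_i$. While running in $I_i$, we have $y_1(2-t)\le7m_i\cdot4/m_i=28$, so it holds there too.

In Case (ii), divide $[0,T^*)$ into a sequence of consecutive compact intervals. On each of them, $\rho$ has a positive minimum. Let $\xi$ be a sawtooth with slopes $\pm1$ that vanishes at both endpoints and has amplitude below this minimum. Then (5.6) holds and $u_0^2=1$.

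Finally, put $b_j:=G_j/M\in[0,1]$, and extend the control by a constant beyond $T^*$. Then $z=0$ on $[0,T^*]$. Consequently $\Phi>0$ on $[0,T^*)$ and $\Phi(T^*)=0$. Thus $T=T^*$ and $w(T)=\omega(\alpha)$. □

## 6 Realization Results

We can now show that Theorems 3.1 and 3.2 are sharp.

**Theorem 6.1.** *Let $W:[0,1]\to\mathbb R$.*

1. *$W$ is the value function of a rational family if and only if it is bounded and upper semicomputable. The dynamics can then be taken of the form (5.10).*
2. *$W$ is the value function of a rational family with convex velocity sets if and only if it is computable. The dynamics can then be taken of the bilinear form (5.9).*

*In both parts the family can be chosen so that $\Phi$ and $\Psi$ are linear, all terminal times are less than $3$, every step control exits transversally, and Problem P($\alpha$) has an optimal control for every $\alpha$.*

*Proof.* Necessity follows from Theorems 3.1 and 3.2. For sufficiency, note that a computable function on $[0,1]$ is continuous and hence bounded. Choose a positive integer $c$ with $|W|\le c$, and put

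$$\omega:=\frac{3c-W}{4c}\in[\tfrac12,1].$$

Apply the construction of Section 5, using Case (ii) for part 1 and Case (i) for part 2. Take $\Psi:=3c-4cw$. By Lemmas 5.1 and 5.2, this is a rational family with the stated dynamics, terminal times and transversality. By Lemmas 5.3 and 5.4, the minimum cost is attained and equals $3c-4c\,\omega(\alpha)=W(\alpha)$. □

**Corollary 6.2.** *The optimal costs of rational problems are exactly the upper semicomputable real numbers. Those of bilinear rational problems are exactly the computable real numbers. Each such number is the optimal cost of a problem in the corresponding class that has an optimal control.*

*Proof.* Apply Theorem 6.1 to a constant function and set $\alpha=0$. □

Let $\mathcal K\subset\{1,2,\dots\}$ be a computably enumerable set that is not decidable, such as the halting set.

**Corollary 6.3.** *There is a rational problem that has an optimal control and has the following properties.*

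1. *Its approximate costs $V_p$ are algebraic numbers, can be computed exactly from $p$, and decrease to the optimal cost $V$.*
2. *No computable sequence of rationals $\delta_p\to0$ satisfies $V_p-V\le\delta_p$ for all large $p$.*
3. *Every computable sequence of rational lower bounds for $V$ has supremum strictly less than $V$.*

*Proof.* Following Specker [15], take $V=-\sum_{j\in\mathcal K}4^{-j}$. This number is upper semicomputable. It is not computable, because an approximation with error less than $4^{-j}/3$ decides whether $j\in\mathcal K$. Realize it by Theorem 6.1. Part 1 follows from Remark 3.4 and Theorem 3.1. If part 2 or part 3 failed, then combining the resulting lower bounds with the numbers $V_p$ would compute $V$. □

**Remark 6.4.** Convexity restores computability, but it gives no bound on the work required. For every decidable set $\mathcal A$ of positive integers, $\sum_{j\in\mathcal A}4^{-j}$ is the optimal cost of a bilinear rational problem. Approximating this cost with error less than $4^{-j}/3$ decides whether $j\in\mathcal A$.

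## 7 An Example with Finite Termination

The optimal controls built in Lemma 5.4 have infinitely many stages, and we do not claim that they exit transversally. The following example shows that the lack of a stopping rule persists when there are well-behaved optimal controls.

**Theorem 7.1.** *There is a rational family of the form (5.10) such that, for every integer $j\ge1$, Problem P($1/j$) has an optimal step control that exits transversally, and*

$$V(1/j)=\begin{cases}0,&j\in\mathcal K,\\ 1,&j\notin\mathcal K.\end{cases}$$

*Thus $V_p(1/j)=V(1/j)$ for all large $p$. However, no algorithm computes from $j$ an integer $p$ with $V_p(1/j)-V(1/j)<\frac12$.*

*Proof.* Let $O$ be the union, over $j\in\mathcal K$, of the open intervals with centre $1/j$ and radius $1/(4j^2)$. Then $1/j\in O$ if and only if $j\in\mathcal K$. Put $\omega=1$ on $O\cap[0,1]$ and $\omega=\frac12$ elsewhere. This function is lower semicomputable. Use the system of Case (ii) with

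$$\Psi:=\Big(\frac{(3-4w)(1+4w)}{3}\Big)^2 .$$

This cost is nonnegative and vanishes at $w=\frac34$. It equals $1$ at $w=0$ and is at least $1$ on $[0,\frac12]$.

If $j\notin\mathcal K$, then $0\le w(T)\le\frac12$ by Lemma 5.3. Any constant control with $a=0$ is therefore optimal, with cost $1$.

If $j\in\mathcal K$, then Lemma 5.4 and Theorem 3.1, applied with cost $-w$, give a step control with $w(T)>\frac34$. Join it by a line segment to a constant control with $a=0$. This segment consists of step controls, and $w(T)$ is continuous along it. One of these controls has $w(T)=\frac34$, and hence cost $0$.

In both cases, the optimal step control exits transversally by Lemma 5.2. Finally, $V_p(1/j)$ is computable by Remark 3.4. An algorithm that finds $p$ as in the statement would therefore decide $\mathcal K$. □

## 8 Conclusion

We have characterized the value functions of free terminal time problems with rational polynomial data under the growth, boundedness and crossing assumptions of [10]. They are the bounded upper semicomputable functions in general, and the computable functions when the velocity sets are convex. The convergence theorem of [10] therefore cannot be supplemented, in its full generality, by a computable error bound or a stopping rule. No other numerical method can provide one either.

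Our systems have many states and controls, and they say nothing about particular models such as the glider. It remains open how small the dimension can be, and whether a single control input suffices.

## References

[1] E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, *J. Comput. System Sci.* 57 (1998) 389–398.

[2] D.I. Bondar and A.N. Pechen, Uncomputability and complexity of quantum control, arXiv:1907.10082, 2019.

[3] O. Bournez, M.L. Campagnolo, D.S. Graça and E. Hainry, Polynomial differential equations compute all real computable functions on computable compact intervals, *J. Complexity* 23 (2007) 317–335.

[4] O. Bournez and R. Gozzi, Solvable initial value problems ruled by discontinuous ordinary differential equations, arXiv:2405.00165, 2024.

[5] M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, Regularization of chattering phenomena via bounded variation controls, *IEEE Trans. Automat. Control* 63 (2018) 2046–2060.

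[6] T. Carleman, Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires, *Acta Math.* 59 (1932) 63–87.

[7] A.F. Filippov, On certain questions in the theory of optimal control, *J. SIAM Control Ser. A* 1 (1962) 76–84.

[8] D.S. Graça, N. Zhong and J. Buescu, Computability, noncomputability and undecidability of maximal intervals of IVPs, *Trans. Amer. Math. Soc.* 361 (2009) 2913–2927.

[9] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058, 2026.

[10] Q. Lin, R. Loxton, K.L. Teo and Y.H. Wu, A new computational method for a class of free terminal time optimal control problems, *Pac. J. Optim.* 7 (2011) 63–81.

[11] Q. Lin, R. Loxton, K.L. Teo and Y.H. Wu, Optimal control computation for nonlinear systems with state-dependent stopping criteria, *Automatica* 48 (2012) 2116–2129.

[12] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

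[13] D. Richardson, Some undecidable problems involving elementary functions of a real variable, *J. Symbolic Logic* 33 (1968) 514–520.

[14] I.O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.

[15] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, *J. Symbolic Logic* 14 (1949) 145–158.

[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, second edition, University of California Press, Berkeley, 1951.

[17] K.L. Teo, G. Jepps, E.J. Moore and S. Hayes, A computational method for free time optimal control problems, with application to maximizing the range of an aircraft-like projectile, *J. Aust. Math. Soc. Ser. B* 28 (1987) 393–413.

[18] K. Weihrauch, *Computable Analysis*, Springer, Berlin, 2000.

[19] L.C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
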